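# Adaptive stochastic approximation in Hilbert space without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek the function that minimizes a strictly convex cost in every scenario. Scenarios are drawn independently from an unknown law on a cube, and each allows one noisy gradient evaluation. The scheme of Kulkarni and Borkar reaches a neighbourhood of a finite dimensional surrogate, with no rate. We give a scheme that converges to the minimizer itself and processes $n$ scenarios in $O(n\log^6 n)$ arithmetic operations. It needs a known bound on the minimizer, responses that are informative away from it, and an angle condition that is automatic for scalar decisions with symmetric noise. For minimizers in $W^{s,p}$, with $s>d/p$ and a known upper bound on $s$, we bound the measure of the scenarios on which the error exceeds any given level. The bound holds for every scenario law. The scheme is not told the exact smoothness, the noise level or the flatness of the cost. For scalar decisions with Gaussian noise or none, a lower bound matches it up to constant factors, a constant rescaling of the error level and an additive iterated-logarithm term.

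*Key words:* Stochastic approximation, Hilbert spaces, stochastic programming, probabilistic bisection, minimax rates.

## 1 Introduction

Let $\mu$ be a Borel probability measure on $B=[0,1)^d$ and let $U$ be the closed unit ball of $\mathbb R^m$. Let $h:\mathbb R^m\times B\to[0,\infty)$ be measurable, with $h(\cdot,z)$ strictly convex, differentiable and minimized at a point $f^*(z)\in U$. Then $f^*$ minimizes $\int h(f(z),z)\,\mu(dz)$ over the Hilbert space $\mathscr H=L^2(\mu;\mathbb R^m)$, whose norm we write $\|\cdot\|$. Any known uniform bound on $f^*$ reduces to this case by scaling.

Neither $h$ nor $\mu$ is known. At time $t$ we see a scenario $\xi_t\sim\mu$, independent of the past, and may choose one point $u_t\in U$. We receive a response $Y_t\in\mathbb R^m$ with $|Y_t|\le1$. Its conditional law depends only on $(u_t,\xi_t)$ and has mean $M(u_t,\xi_t)$. The main example is the direction of a noisy gradient:
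$$Y_t=G_t/|G_t|,\qquad G_t=\nabla h(u_t,\xi_t)+\zeta_t,\qquad 0/0:=0. \tag{1}$$

**Assumption 1.1** *For a known $\alpha\in(0,1]$ and all $u\in U$, $z\in B$,*
$$\langle M(u,z),u-f^*(z)\rangle\ge\alpha\,|M(u,z)|\,|u-f^*(z)|.$$

**Definition 1.1 (Modulus)** *A modulus is a measurable function $\Delta(\lambda,z)\in[0,1]$, nondecreasing in $\lambda>0$, such that $|M(u,z)|\ge\Delta(\lambda,z)$ whenever $|u-f^*(z)|\ge\lambda$. We put $\Delta(\lambda)=\inf_z\Delta(\lambda,z)$.*

Suppose $m=1$ and the noise in (1) is i.i.d. and symmetric. Then $M$ has the sign of $h'$ or vanishes, and $|M|\ge\mathbb P(|\zeta|<|h'|)$. So Assumption 1.1 holds with $\alpha=1$ for every strictly convex $h$, with no moment condition. Exact derivatives give $\Delta\equiv1$. If the noise is $N(0,\sigma^2)$ and $|h'(u,z)|\ge\psi(|u-f^*(z)|)$ with $\psi$ increasing, we may take
$$\Delta(\lambda)=\tfrac12\min\{1,\psi(\lambda)/\sigma\}. \tag{2}$$

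For $m>1$ and rotation invariant noise, $M$ is a nonnegative multiple of $\nabla h$. The assumption then holds with $\alpha=a/b$ if the Hessian of $h$ has its eigenvalues in $[a,b]$, $a>0$. It survives composition of $h$ with a smooth increasing convex function, which can make the minimum arbitrarily flat.

Kulkarni and Borkar [10] posed the problem for $d=m=1$. Their algorithm uses an orthonormal basis of $\mathscr H$ and two derivatives of $h$. Their main result is convergence to a neighbourhood of the minimizer over a fixed $N$-dimensional subspace. For $f^*\in W^{1,2}$ and accuracy $\epsilon$, they estimate $N$ by $\exp(O(\epsilon^{-1/2}))$.

Our algorithm takes $\alpha$ and an integer $r\ge1$ as its only tuning parameters. Under Assumption 1.1, its output $\hat f_n$ after $n$ scenarios has the following properties.

1. It is computed in $O(n\log^6n)$ arithmetic operations (Theorem 1).
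2. It converges in mean square to any measurable $f^*$, provided $\Delta(\lambda,z)>0$ for all $\lambda,z$ (Theorem 2(a)).
3. Let $f^*$ lie in a ball of radius $R\ge2$ in $W^{s,p}$, with $d/p<s\le r$. Then for every $\mu$, $n$ and $0<\lambda<2$ with $\Delta:=\Delta(\lambda/12)>0$,
$$\mathbb E\,\mu\{|\hat f_n-f^*|>\lambda\}\le C\,\frac{(R/\lambda)^{d/s}+(\log\log(16/\Delta))^2}{n\Delta^2}. \tag{3}$$
If $\Delta(\cdot)$ is positive, convergence is also almost sure (Theorem 2(b) and Lemma 4.1).
4. For $m=1$ with Gaussian noise or none, the first term of (3) is unavoidable in the worst case over $\mu$ and $h$, up to a constant factor and a constant rescaling of $\lambda$ (Theorem 3).

For the class $W^{1,2}$ of [10] and exact derivatives, (3) gives
$$\mathbb E\,\mu\{|\hat f_n-f^*|>\lambda\}\le \frac{CR}{n\lambda},\qquad \mathbb E\|\hat f_n-f^*\|^2\le \frac{CR}{n}.$$
With $r=1$ the constant is absolute. It depends neither on $\mu$ nor on the strictly convex cost.

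Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 the approximation property it uses. Section 5 contains the convergence proof and the lower bound. Section 6 concludes.

## 2 Background

### 2.1 Stochastic programming

The function $f^*$ is a second stage decision rule. As an illustration, a news vendor sees market conditions $z$, stocks $u$, and learns only whether demand exceeded $u$. The indicator that demand was met, minus the critical fractile, is a response whose mean is proportional to $h'(u,z)$. The curvature of $h$ is proportional to the density of demand, which may vanish at the optimum. The vendor can neither choose nor repeat $z$.

### 2.2 Stochastic approximation

Kernel and sieve gradient methods attain minimax rates for quadratic costs on Hilbertian smoothness classes [7,22], and for locally strongly convex and smooth costs [23]. Their work per sample grows as a power of $n$. Liautaud, Gaillard and Wintenberger [11,12] adapt to unknown Besov smoothness. Their fast rates require exp-concave or quadratic losses, and their regret bounds for general convex losses are of order at least $\sqrt n$.

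For $m=1$, a gradient sign is a noisy label for the region above the graph of $f^*$. Ramdas and Singh [17] use this link between optimization and active learning. The closest statistical results are those of Castro and Nowak [6] and of Locatelli, Carpentier and Kpotufe [14]. They treat Hölder graphs and power-law moduli, and obtain the exponent of Corollary 5.1(i) up to logarithmic factors. In [14] this is done adaptively and in the supremum norm. Both methods choose $z$ on a grid and run a line search there, which our protocol does not allow.

Contextual search does treat uncontrolled scenarios, even adversarial ones. Its results cover Lipschitz functions with exact signs [15], classes of finite covering dimension through explicit nets [13], and linear functions with corrupted or noisy signs [16,18]. We know of no earlier bound like (3) for uncontrolled scenarios with higher smoothness and an unknown modulus, whatever the running time.

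Several ingredients below are borrowed. The inner iteration descends from probabilistic bisection [5]. Most directly, it follows the window median and the mass-preserving updates of Paes Leme, Podimata and Schneider [16]. Choosing a point at which all bets cancel is the principle of defensive forecasting [20]. Multiple accuracy scales appear in [13], mixtures over step sizes in [9], and the recursion over trees in [21].

The new step is the link between successive epochs. Each epoch searches boundedly many corrections to each local interpolant of the previous output. We show that its errors at one scale are controlled by the previous errors at a much coarser scale, for every $\mu$. This makes the search cheap and loses no factor of $\log n$ in accuracy.

## 3 The stochastic approximation algorithm

A *polynomial* has total degree less than $r$, and $D$ is the dimension of the space of scalar polynomials. At level $l$ there are $2^{ld}$ half-open dyadic cubes in $B$. A *tree* is a set of cubes obtained from $\{B\}$ by finitely many times adding all $2^d$ children of a leaf. Its leaves partition $B$. A *piecewise polynomial* on a tree agrees with an $\mathbb R^m$-valued polynomial on each leaf. We write $\Gamma$ for the projection onto $U$. Constants in this section depend only on $d,m,r,\alpha$.

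### 3.1 Random interpolation

We need stable interpolation with no regularity of $\mu$. The nodes below are discrete Leja points [2], and part (b) is the exchangeability argument of [8].

**Lemma 3.1** *To each finite list $S$ of points of $B$ one can assign at most $D$ anchors $z_q\in S$, a Borel set $\mathcal C(S)\subseteq B$ and functions $\ell_q$ with the following properties.*

*(a) If $z\in\mathcal C(S)$, then $\sum_q|\ell_q(z)|\le2^D$ and $P(z)=\sum_q\ell_q(z)P(z_q)$ for every polynomial $P$.*

*(b) If $S$ consists of $n\ge0$ independent samples from $\mu$ and $Q$ is a cube, then $\mathbb E\,\mu(Q\setminus\mathcal C(S\cap Q))\le D/(n+1)$.*

*The construction takes $O(|S|+1)$ operations. Testing $z\in\mathcal C(S)$ and evaluating the $\ell_q(z)$ take $O(1)$.*

**Proof:** Let $\varphi^0(z)\in\mathbb R^D$ be the vector of monomials. For $q=1,\dots,D$, let $\mathsf m_q=\max_{z\in S}|\varphi^{q-1}_q(z)|$, with $\max\emptyset=0$. If $\mathsf m_q=0$, set $\varphi^q=\varphi^{q-1}$. Otherwise take the first maximizer in the list as the anchor $z_q$, and set
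$$\varphi^q(z)=\varphi^{q-1}(z)-\frac{\varphi^{q-1}_q(z)}{\varphi^{q-1}_q(z_q)}\,\varphi^{q-1}(z_q).$$
Define $\mathcal C(S)=\{z:|\varphi^{q-1}_q(z)|\le \mathsf m_q\text{ for all }q\}$. This set contains $S$, and on it every multiplier above has absolute value at most one.

By induction on $q$, two facts hold for $z\in\mathcal C(S)$. The first $q$ coordinates of $\varphi^q(z)$ vanish. Also, $\varphi^0(z)-\varphi^q(z)$ is a linear combination of the values of $\varphi^0$ at anchors, with absolute coefficients summing to at most $2^q-1$. The case $q=D$ gives (a).

Deleting an entry that is not an anchor changes no step of the construction. Take $n+1$ independent samples. Call one exceptional if it lies in $Q\setminus\mathcal C(S'\cap Q)$, where $S'$ lists the other $n$. An exceptional sample must be an anchor of the full list restricted to $Q$, so there are at most $D$ of them. Each sample is exceptional with probability equal to the expectation in (b), and (b) follows. □

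### 3.2 The algorithm

Let $C_0=12(D+1)$, and let $L$ be the least power of two with $L\ge(4C_0)^{2r}$. Put
$$\theta=\frac{\alpha}{2^{D+3}m},\qquad K=\lceil4L/\theta\rceil,\qquad \mathcal O=(\{-K,\dots,K\}^m)^D.$$

The algorithm runs in epochs $k=2,3,\dots$, starting from $g_1\equiv0$. Epoch $k$ turns $g_{k-1}:B\to U$ into $g_k:B\to U$. It begins by reading separate lists $S_0,\dots,S_k$ of fresh scenarios, with $|S_j|=2^j-1$.

Given a scale $\delta$, a cube $Q$, an index $j$ and offsets $o\in\mathcal O$, use the anchors of $S_j\cap Q$ to define a *forecast*
$$c(z)=\Gamma\Big(\sum_q\ell_q(z)\,[\,g_{k-1}(z_q)+\theta\delta\,o_q\,]\Big),\qquad z\in Q\cap\mathcal C(S_j\cap Q). \tag{4}$$
The forecast is undefined elsewhere. Its *bet* with stake $\eta$ is
$$b(u,z)=\eta\,\min\Big\{1,\Big(\frac{|u-c(z)|}{\delta}-1\Big)_+\Big\}\,\frac{u-c(z)}{|u-c(z)|}. \tag{5}$$
The bet is zero where $c$ is undefined or $u=c(z)$.

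A *candidate* $e$ in epoch $k$ consists of:

- a scale $\delta=2^{-a}$ and a stake $\eta=2^{-i}$, with integers $1\le a\le rk$ and $1\le i\le k/2$;
- a tree $T$ of depth at most $k^2$;
- for each leaf $Q$, an index $0\le j_Q\le k-2i$ and offsets $o_Q\in\mathcal O$.

Its bet $b_e(u,z)$ is (5), computed on the leaf containing $z$. Its initial weight is
$$w_1(e)=\frac{2^{-a}}{i(i+1)}\;2^{-|T|}\prod_{Q\text{ leaf}}\frac{2^{\,j_Q-(k-2i)-1}}{|\mathcal O|}. \tag{6}$$
Induction on the depth gives $\sum_T2^{-|T|}\le1$, so $\sum_ew_1(e)\le1$.

> **Algorithm 1. Epoch $k$**
>
> 1. Read $S_0,\dots,S_k$. For all $j$ and all cubes $Q$ of level at most $k^2$ that meet $S_j$, find the anchors of $S_j\cap Q$ and store the values of $g_{k-1}$ there.
> 2. For $t=1,\dots,2^k$:
>    - i. Let $v_t(z)\in U$ be the point, computed as in Section 3.3, that satisfies
>    $$\Big|\sum_ew_t(e)\,b_e(v_t(z),z)\Big|\le2^{-k}\sum_ew_t(e). \tag{7}$$
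>    - ii. Read a fresh scenario $\xi_t$, query $u_t=v_t(\xi_t)$ and receive $Y_t$.
>    - iii. Set $w_{t+1}(e)=w_t(e)\,\big(1+\langle b_e(u_t,\xi_t),Y_t\rangle\big)$.
> 3. Output $g_k=v_\tau$, where $\tau$ is uniform on $\{1,\dots,2^k\}$ and is drawn independently in advance.

Time is renumbered within each epoch. We set $\hat f_n=g_k$, where $k$ is the last epoch completed with $n$ scenarios, or $k=1$ if there is none. Epoch $k$ reads at most $3\cdot2^k$ scenarios, so
$$2^k>n/12. \tag{8}$$

### 3.3 Implementation

**Theorem 1** *Condition (7) can always be met. For $n\ge2$, Algorithm 1 processes $n$ scenarios with $O(n\log^6n)$ arithmetic operations on real numbers and stores $O(n\log^5n)$ numbers. Evaluating $\hat f_n$ at a point takes $O(\log^6n)$ operations.*

**Proof:** Fix $(a,i)$. Let $W(Q;j,o)$ be the factor $2^{j-(k-2i)-1}/|\mathcal O|$, multiplied by $1+\langle b(u_{t'},\xi_{t'}),Y_{t'}\rangle$ for each earlier round $t'$ of the epoch with $\xi_{t'}\in Q$. Here $b$ is the bet of $(Q,j,o)$. Define
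$$Z(Q)=\tfrac12\sum_{j,o}W(Q;j,o)+\tfrac12\prod_{Q'\text{ child of }Q}Z(Q'),$$
omitting the second term at level $k^2$. The candidates with this $(a,i)$ have total weight $2^{-a}Z(B)/(i(i+1))$.

Let $B=Q_0\supset Q_1\supset\cdots$ be the cubes containing $z$. Those candidates that have $Q_l$ as a leaf, with choice $(j,o)$ there, have total weight
$$\frac{2^{-a}}{i(i+1)}\,2^{-l-1}\,W(Q_l;j,o)\prod_{l'=1}^{l}\ \prod_{Q'\text{ sibling of }Q_{l'}}Z(Q').$$
They all place the same bet at $z$. Hence the sums in (7) reduce to $O(k^5)$ terms, indexed by $(a,i,l,j,o)$, whose coefficients are found in $O(k^5)$ operations. An update changes $W$ and $Z$ only on the cubes containing $\xi_t$. Unvisited cubes keep initial values that do not depend on their position within a level, so they need not be stored separately.

Now consider
$$V(u)=\frac1{\sum_ew_t(e)}\sum_ew_t(e)\,\eta_e\int_0^{|u-c_e(z)|}\min\{1,(x/\delta_e-1)_+\}\,dx,$$
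where undefined forecasts contribute zero. This function is convex and takes values in $[0,1]$ on $U$. Its gradient is the weighted mean of the bets and is $2^{rk}$-Lipschitz. Since all forecasts lie in $U$, we have $V(\Gamma u)\le V(u)$, so the minimum of $V$ over $\mathbb R^m$ is attained in $U$. Therefore
$$|\nabla V(u)|^2\le2^{rk+1}\big(V(u)-\min_UV\big),$$
and (7) holds once $V$ is minimized on $U$ to accuracy $2^{-(r+2)k-1}$.

The ellipsoid method, or bisection if $m=1$, minimizes a convex function $U\to[0,1]$ to accuracy $\epsilon$ with $O(m^2\log(2/\epsilon))$ evaluations of the function and its gradient [4, Section 2.2]. We take its output as $v_t(z)$. This is measurable and costs $O(k^6)$ operations.

In step 1, each point lies in $k^2+1$ cubes and needs at most one evaluation of $g_{k-1}$. Step 3 keeps one copy of the state. So epoch $k$ takes $O(2^kk^6)$ operations and $O(2^kk^5)$ storage. Summing over epochs proves the theorem. □

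## 4 Justification for a finite dimensional approach

**Definition 4.1** *Let $\gamma\ge1/r$, $R\ge2$ and $\nu\ge1$. We write $f\in\mathcal A_\mu(\gamma,R,\nu)$ if, for each $0<x\le1$, there is a piecewise polynomial $F$ with $|F-f|\le x$ $\mu$-almost everywhere, on a tree with at most $\nu(R/x)^\gamma$ nodes and depth at most $\nu\log_2(R/x)$.*

The tree may depend on $f$ and $\mu$, and the algorithm does not know it.

### 4.1 An estimate of the dimension

Let $\operatorname{osc}_Q(f)=\inf_P\sup_Q|f-P|$, the infimum being over polynomials. For $1\le p<\infty$, $d/p<s\le r$ and $R\ge2$, let $\mathcal F(s,p,R)$ be the set of measurable $f:B\to U$ with
$$\sum_{Q\text{ of level }l}\operatorname{osc}_Q(f)^p\le R^p\,2^{-l(sp-d)}\qquad\text{for all }l\ge0. \tag{9}$$

For integer $s>d/p$, the continuous representative of $f\in W^{s,p}$ satisfies $\operatorname{osc}_Q(f)\le C2^{-l(s-d/p)}|f|_{W^{s,p}(Q)}$ [3, Section 4.3]. Thus (9) covers Sobolev balls, up to a constant factor in $R$. By Taylor's theorem it also covers Hölder balls of any order $0<s\le r$, on taking $p$ large. For $W^{1,2}(0,1)$, the Cauchy–Schwarz inequality gives (9) with $R=\max\{2,\|f'\|_{L^2(0,1)}\}$. The domains in [10] are finite unions of intervals. They reduce to this case by placing the intervals in $[0,1)$ and extending $f$ linearly across the gaps.

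The next estimate is the classical subdivision argument of Birman and Solomjak [1].

**Lemma 4.1** *(a) For every $\mu$, $\mathcal F(s,p,R)\subseteq\mathcal A_\mu(d/s,R,\nu)$, where $\nu$ depends only on $d,s,p$.*

*(b) Let $0<s\le r$, $R\ge2$ and $d_0\ge1$. Suppose that at each level $l$, all cubes have $\operatorname{osc}_Q(f)\le R2^{-ls}$ and at most $\nu_02^{ld_0}$ cubes have positive $\mu$-measure. Then $f\in\mathcal A_\mu(d_0/s,R,\nu)$, where $\nu$ depends only on $d,s,\nu_0$.*

**Proof:** Starting from $B$, split every leaf with $\operatorname{osc}_Q(f)\ge x$. By (9), the number of cubes split at level $l$ is at most
$$\min\{2^{ld},\ (R/x)^p2^{-l(sp-d)}\}.$$
The two geometric sequences cross where $2^{ls}=R/x$, so the total is $O((R/x)^{d/s})$. No cube is split when $l(s-d/p)>\log_2(R/x)$. This proves (a).

For (b), split only cubes of positive measure. No cube is split when $2^{ls}>R/x$, and summing $\nu_02^{ld_0}$ over the other levels gives the claim. □

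## 5 Convergence analysis

### 5.1 Preliminaries

Assumption 1.1 is in force through Section 5.3. Write
$$\beta_k(\delta)=\mathbb E\,\mu\{|g_k-f^*|>3\delta\}.$$
Both functions take values in $U$, so $\beta_k(\delta)=0$ for $\delta\ge1$. The function $v_t$ is fixed before $\xi_t$ is drawn, and $\tau$ is independent of the run. Hence
$$\beta_k(\delta)=2^{-k}\sum_{t=1}^{2^k}\mathbb P\big(|u_t-f^*(\xi_t)|>3\delta\big). \tag{10}$$

Let $\mathscr G$ denote the history up to the end of step 1 of epoch $k$. Define the *gain* of a candidate by $G_e(u,z)=\langle b_e(u,z),M(u,z)\rangle-|b_e(u,z)|^2$.

**Lemma 5.1** *For every $\mathscr G$-measurable candidate $e$,*
$$\mathbb E\Big[\sum_{t=1}^{2^k}G_e(u_t,\xi_t)\,\Big|\,\mathscr G\Big]\le1+\log\frac1{w_1(e)}.$$

**Proof:** The weights stay positive because $|b_e|\le1/2$. By (7), their sum grows by a factor of at most $1+2^{-k}$ per round. Hence $\log w_{2^k+1}(e)\le1$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to each update. Then use $|Y_t|\le1$ and take conditional expectations. □

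### 5.2 Convergence of the fast iteration

The next proposition describes one epoch. It matters that $C_0$ does not depend on $L$.

**Proposition 5.1** *Let $\delta=2^{-a}$ and $\eta=2^{-i}$ be a scale and a stake of epoch $k$. Let $F$ be a deterministic piecewise polynomial on a tree $T$ of depth at most $k^2$. Put*
$$\rho=\mu\{|F-f^*|>\alpha\delta/8\},\qquad\omega=\mu\{z:\alpha\Delta(\delta/2,z)<4\eta\}.$$
*Then, with $C$ depending only on $d,m,r,\alpha$,*
$$\beta_k(\delta)\le C_0\,\beta_{k-1}(L\delta)+C\Big(\omega+\frac\rho\eta+\frac{|T|+a+\log(i+1)}{\eta^22^k}\Big). \tag{11}$$

**Proof:** Let $E_1$ and $E_2$ be the sets defining $\rho$ and $\omega$. Put $j^*=k-2i$, so that $2^{j^*}=\eta^22^k$.

*Step 1: choice of a candidate.* Call $z$ *misleading* if $|g_{k-1}(z)-F(z)|>4L\delta$. For a leaf $Q$ of $T$, let $\pi_Q$ be the $\mu$-measure of the misleading points in $Q$. A misleading point outside $E_1$ has $|g_{k-1}-f^*|>3L\delta$. Therefore
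$$\mathbb E\sum_Q\pi_Q\le\beta_{k-1}(L\delta)+\rho. \tag{12}$$

Let $J_Q$ be the largest $j\le j^*$ such that $S_j\cap Q$ has no misleading point. It exists because $S_0$ is empty. At each anchor $z_q$ of $S_{J_Q}\cap Q$, round the coordinates of $(F(z_q)-g_{k-1}(z_q))/(\theta\delta)$ to the nearest integers. This gives $o_q\in\{-K,\dots,K\}^m$ with
$$|g_{k-1}(z_q)+\theta\delta o_q-F(z_q)|\le m\theta\delta.$$
Set the unused offsets to zero. Together with $\delta$, $\eta$ and $T$, these choices define a $\mathscr G$-measurable candidate $e$.

Let $c$ be its forecast and $E_3$ the set where $c$ is undefined. Outside $E_3$, Lemma 3.1(a) shows that the argument of $\Gamma$ in (4) is within $2^Dm\theta\delta=\alpha\delta/8$ of $F(z)$. Since $\Gamma$ is nonexpansive and fixes $f^*(z)$,
$$|c(z)-f^*(z)|\le\alpha\delta/4\qquad\text{for }z\notin E_1\cup E_3. \tag{13}$$

*Step 2: errors of the algorithm are gains of the candidate.* Let $z\notin E_1\cup E_3$ and suppose $b_e(u,z)\ne0$. Then $|u-c|>\delta$, and so $|u-f^*|\ge\delta/2$. Assumption 1.1 and (13) give
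$$\langle M,u-c\rangle\ge\alpha|M|\big(|u-f^*|-\delta/4\big)\ge\alpha|M|\big(|u-c|-\delta/2\big)\ge\tfrac\alpha2|M|\,|u-c|.$$
As $|b_e|\le\eta$, it follows that
$$G_e(u,z)\ge|b_e(u,z)|\,\big(\tfrac\alpha2\Delta(\delta/2,z)-\eta\big). \tag{14}$$
This is also true when the bet is zero. We claim that, for all $u\in U$ and $z\in B$,
$$\mathbf 1\{|u-f^*(z)|>3\delta\}\le\frac{G_e(u,z)}{\eta^2}+\frac3\eta\mathbf 1_{E_1}(z)+2\cdot\mathbf 1_{E_2}(z)+\mathbf 1_{E_3}(z). \tag{15}$$
There are four cases.

- On $E_3$ the gain is zero.
- On $E_1$ the gain is at least $-\eta-\eta^2$.
- On $E_2\setminus(E_1\cup E_3)$ the gain is at least $-\eta^2$, by (14).
- Elsewhere (14) gives $G_e\ge\eta|b_e|\ge0$. If moreover $|u-f^*|>3\delta$, then $|u-c|\ge2\delta$, so $|b_e|=\eta$.

In each case (15) follows.

Insert (15) in (10) and apply Lemma 5.1. By (6),
$$\log\frac1{w_1(e)}\le a+2\log(i+1)+|T|\,(1+\log|\mathcal O|)+\sum_Q(j^*-J_Q+1).$$
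Also $(j^*-J_Q+1)2^{-j^*}\le2^{-J_Q}$, and $\xi_t$ is independent of $\mathscr G$. We obtain
$$\beta_k(\delta)\le\frac{3\rho}\eta+2\omega+C\,\frac{|T|+a+\log(i+1)}{2^{j^*}}+\sum_Q\mathbb E\,X_{Q,J_Q}, \tag{16}$$
where
$$X_{Q,j}=2^{-j}+\mu\big(Q\setminus\mathcal C(S_j\cap Q)\big).$$

*Step 3: the cost of avoiding misleading points.* Condition on the history before epoch $k$, which fixes $g_{k-1}$ and the $\pi_Q$. The event $\{J_Q\le j\}$ says that each of $S_{j+1},\dots,S_{j^*}$ has a misleading point in $Q$. It is therefore independent of $S_j$. By Lemma 3.1(b),
$$\mathbb E\,X_{Q,J_Q}\le\sum_{j=0}^{j^*}\mathbb E\big[X_{Q,j}\mathbf 1\{J_Q\le j\}\big]\le(D+1)\sum_{j=0}^{j^*}2^{-j}\,\mathbb P(J_Q\le j).$$
For $j\le j^*-2$, the independence of $S_{j+1}$ and $S_{j+2}$ gives $\mathbb P(J_Q\le j)\le(2^{j+1}\pi_Q)(2^{j+2}\pi_Q)$. So the last sum is at most
$$3\cdot2^{-j^*}+\sum_{j\ge0}\min\{2^{-j},\,8\cdot2^j\pi_Q^2\}\le3\cdot2^{-j^*}+12\pi_Q.$$
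Here we split the series where $2^{-j}=\sqrt8\,\pi_Q$; each geometric part is at most $2\sqrt8\,\pi_Q$. Now remove the conditioning, sum over the leaves, and use (12) in (16). This gives (11). □

### 5.3 Convergence of the slow iteration

**Theorem 2** *Let $\mu$ be arbitrary, let $f^*:B\to U$ be measurable, and let Assumption 1.1 hold with a modulus $\Delta$.*

*(a) Suppose that for each $\lambda>0$, $\Delta(\lambda,z)>0$ for $\mu$-almost every $z$. Then $\mathbb E\|\hat f_n-f^*\|^2\to0$.*

*(b) Suppose $f^*\in\mathcal A_\mu(\gamma,R,\nu)$. Then for all $n\ge1$ and $0<\lambda<2$ with $\Delta:=\Delta(\lambda/12)>0$,*
$$\mathbb E\,\mu\{|\hat f_n-f^*|>\lambda\}\le C\,\frac{(R/\lambda)^\gamma+(\log\log(16/\Delta))^2}{n\Delta^2}, \tag{17}$$
*where $C$ depends only on $d,m,r,\alpha,\gamma,\nu$. If in addition $\Delta(\lambda)>0$ for all $\lambda>0$, then $\|\hat f_n-f^*\|\to0$ almost surely.*

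**Proof:** (a) Fix $\delta=2^{-a}$ with $a\ge1$, and $\epsilon>0$. Choose $\eta$ so small that $\omega\le\epsilon$. Dyadic step functions are dense in $L^1(\mu)$, so we can then choose $F$ with $\rho\le\epsilon\eta$. Proposition 5.1 applies for all large $k$. Letting $k\to\infty$ and then $\epsilon\to0$ gives
$$\limsup_k\beta_k(\delta)\le C_0\limsup_k\beta_k(L\delta).$$
After finitely many iterations the scale on the right is at least one, where $\beta_k$ vanishes. So $\beta_k(\delta)\to0$. Finally, $\mathbb E\|g_k-f^*\|^2\le9\delta^2+4\beta_k(\delta)$, and $\delta$ is arbitrarily small.

(b) Choose powers of two $\delta_0$ and $\eta=2^{-i}$ with
$$\lambda/6<\delta_0\le\lambda/3,\qquad\alpha\Delta/8<\eta\le\alpha\Delta/4.$$
By monotonicity of the modulus, $\omega=0$ at every scale $\delta\ge\delta_0$. Put $N(\delta)=(R/\delta)^\gamma$, $\Lambda=\log(i+1)$ and $H(\delta)=N(\delta)+\Lambda\sqrt{N(\delta)}$. Since $\gamma\ge1/r$, the choice of $L$ gives
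$$2C_0H(L\delta)\le2C_0L^{-\gamma/2}H(\delta)\le\tfrac12H(\delta). \tag{18}$$

We prove by induction on $k$ that, for a large enough constant $A\ge1$,
$$\eta^22^k\beta_k(\delta)\le A\,H(\delta)\qquad\text{for all powers of two }\delta\ge\delta_0. \tag{19}$$
This is trivial for $\delta\ge1$, so let $\delta=2^{-a}\le1/2$. Then $N(\delta)\ge1$. The claim is again trivial if $\eta^22^k\le AN(\delta)$, and this covers $k=1$.

In the remaining case $2^k>A$, $\eta^22^k>1$ and $N(\delta)<2^k$. Hence $i\le k/2$ and $R/\delta\le2^{k/\gamma}\le2^{rk}$. So $\delta$ and $\eta$ are available in epoch $k$. Take $F$ from Definition 4.1 with $x=\alpha\delta/8$. Then $\rho=0$ and $|T|\le\nu(8/\alpha)^\gamma N(\delta)$. The depth of $T$ is at most $\nu(rk+\log_2(8/\alpha))$. As $2^k>A$, this is at most $k^2$ when $A$ is large in terms of $\nu,r,\alpha$.

We also have $a\le N(\delta)/\gamma$ and $N(\delta)+\Lambda\le H(\delta)$. Proposition 5.1, the induction hypothesis and (18) now give
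$$\eta^22^k\beta_k(\delta)\le2C_0A\,H(L\delta)+C'H(\delta)\le(A/2+C')\,H(\delta),$$
where $C'$ does not depend on $A$. Taking $A\ge2C'$ proves (19).

To obtain (17), apply (19) at $\delta_0$ and use (8), together with $H\le2N+\Lambda^2$ and $\Lambda\le C\log\log(16/\Delta)$.

If $\Delta(\cdot)$ is positive, (19) shows that $\sum_k\mu\{|g_k-f^*|>\lambda\}$ has finite expectation for each rational $\lambda>0$. Thus, almost surely, $g_k\to f^*$ in $\mu$-measure. Boundedness gives convergence in $\mathscr H$. □

Lemma 4.1(a) turns (17) into (3). By Lemma 4.1(b), for Hölder minimizers the same algorithm replaces $d$ by the dimension $d_0\ge1$ of the scenario law, without knowing it.

### 5.4 Optimality

Let $m=1$ and $\sigma\ge0$. Let $\psi:\mathbb R\to\mathbb R$ be odd, strictly increasing and continuously differentiable. Denote by $\mathcal P$ the set of pairs $(\mu,h)$ such that $h(\cdot,z)$ is strictly convex and twice continuously differentiable, $f^*\in\mathcal F(s,p,R)$, and
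$$|h'(u,z)|\ge\psi(|u-f^*(z)|)\qquad\text{for all }u,z.$$
A competing algorithm may observe the number $h'(u_t,\xi_t)+\zeta_t$ itself, where the $\zeta_t$ are independent $N(0,\sigma^2)$. If $\sigma=0$, it may even observe the whole function $h(\cdot,\xi_t)$.

**Theorem 3** *There is $c>0$, depending only on $d,r,s$, such that for every $0<\lambda\le c$ and every algorithm that outputs $\tilde f_n$ after $n$ scenarios,*
$$\sup_{\mathcal P}\mathbb E\,\mu\{|\tilde f_n-f^*|\ge\lambda\}\ge c\,\min\Big\{1,\ \frac{(R/\lambda)^{d/s}}n\Big(1+\frac{\sigma^2}{\psi(8\lambda)^2}\Big)\Big\}.$$

For comparison, (2) and (3) give the upper bound $Cn^{-1}(R/\lambda)^{d/s}(1+\sigma^2/\psi(\lambda/12)^2)$ whenever $\log\log(16/\Delta)\le(R/\lambda)^{d/(2s)}$.

**Proof:** We use Assouad's method [19], with bumps as in [6].

*The minimizers.* Fix a smooth $\Theta$ with compact support in $(0,1)^d$, with $0\le\Theta\le1$ and $\Theta=1$ on $[1/4,3/4]^d$. Let $C_\Theta\ge1$ be such that $\operatorname{osc}_Q(\Theta)\le C_\Theta2^{-lr}$ at every level $l$. Let $l_0$ be the largest integer with $C_\Theta\lambda2^{l_0s}\le R$. If $c$ is small, then $l_0\ge0$, and $N:=2^{l_0d}$ is at least a constant times $(R/\lambda)^{d/s}$.

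For signs $\varepsilon=(\varepsilon_Q)$ indexed by the cubes of level $l_0$, put $f_\varepsilon=\lambda\sum_Q\varepsilon_Q\Theta_Q$, where $\Theta_Q$ is $\Theta$ rescaled to $Q$. On a cube of level $l$, its oscillation is at most $\lambda$ if $l\le l_0$, and at most $C_\Theta\lambda2^{-(l-l_0)r}$ otherwise. Both bounds are at most $R2^{-ls}$, so $f_\varepsilon\in\mathcal F(s,p,R)$.

*The costs.* Fix a smooth $\chi$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-4,4)$ and $|\chi'|\le1/2$. For $|y|\le\lambda$ let $\phi_y(u)=2(u-y\chi(u/\lambda))$. Then $\phi_y'\ge1$ and $\phi_y(y)=0$. Hence
$$h_\varepsilon(u,z)=\int_{f_\varepsilon(z)}^u\psi\big(\phi_{f_\varepsilon(z)}(x)\big)\,dx$$
satisfies the conditions defining $\mathcal P$, with minimizer $f_\varepsilon$. For $|u|\ge4\lambda$ we have $\phi_y(u)=2u$. For $|u|\le4\lambda$, monotonicity gives $|\phi_y(u)|\le8\lambda$. So any two of the derivatives $h'_\varepsilon$ differ by at most $2\psi(8\lambda)$ everywhere.

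*The scenario law.* Let $\mu$ be $\vartheta$ times Lebesgue measure plus mass $1-\vartheta$ at the origin, where
$$\vartheta=\min\Big\{1,\ \frac N{4n}\max\Big(1,\frac{\sigma^2}{\psi(8\lambda)^2}\Big)\Big\}.$$
Suppose $\varepsilon$ and $\varepsilon'$ differ only at $Q$. The sections $h_\varepsilon(\cdot,z)$ and $h_{\varepsilon'}(\cdot,z)$ coincide outside the interior of $Q$, which has measure $\vartheta/N$. By coupling, the two laws of the observations are at total variation distance at most $n\vartheta/N$. If $\sigma>0$, the chain rule also bounds their relative entropy by $2n\vartheta\psi(8\lambda)^2/(N\sigma^2)$. By the choice of $\vartheta$ and Pinsker's inequality, one of these bounds makes the total variation distance at most $1/2$.

Where $\Theta_Q(z)=1$, the values $f_\varepsilon(z)$ and $f_{\varepsilon'}(z)$ differ by $2\lambda$. So the probabilities of an error of at least $\lambda$ at $z$, under $\varepsilon$ and under $\varepsilon'$, sum to at least $1/2$. Average over $\varepsilon$ and integrate over these points $z$ in all cubes. The resulting risk is at least $2^{-d}\vartheta/4$. □

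**Corollary 5.1** *Let $m=1$ and fix $d,r,s,p,R,\sigma,\psi$. In each case below, the minimax value of $\mathbb E\|\tilde f_n-f^*\|^2$ over $\mathcal P$ has the stated order, and Algorithm 1 with responses (1) attains it.*

*(i) If $\sigma>0$ and $\psi(x)=c_0x^{\kappa-1}$ for $x\ge0$, with $\kappa\ge2$, the order is $n^{-2s/(2s(\kappa-1)+d)}$.*

*(ii) If $\sigma=0$ and $s\ne d/2$, the order is $n^{-\min\{1,\,2s/d\}}$, for every $\psi$.*

**Proof:** Put $b=d/s+2(\kappa-1)$ in case (i) and $b=d/s$ in case (ii). In both cases the iterated logarithm in (3) is $O(\lambda^{-d/s})$. Therefore
$$\mathbb E\|\hat f_n-f^*\|^2\le\int_0^22\lambda\min\{1,C\lambda^{-b}/n\}\,d\lambda.$$
This is $O(n^{-2/b})$ if $b>2$ and $O(1/n)$ if $b<2$. For the lower bound, multiply the bound of Theorem 3 by $\lambda^2$. Take $\lambda=cn^{-1/b}$ if $b>2$, and $\lambda=c$ if $b<2$. □

## 6 Conclusions

For a bounded minimizer, under Assumption 1.1 and with a positive modulus, one gradient direction per scenario suffices for convergence to the Hilbert space minimizer. The method runs in near-linear time and needs no Hessian, no basis of $\mathscr H$ and no regularity of the scenario law. For scalar decisions it attains the minimax mean square rates of Corollary 5.1, with no logarithmic loss.

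Some limits remain. The constants are large, because $|\mathcal O|$ is exponential in $mD$, and the storage grows with $n$. The lower bound is proved only for $m=1$ and in the worst case over $\mu$. In particular, with exact derivatives and $s>d/2$, we do not claim that $1/n$ is the best mean square rate for a fixed regular law.
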